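\documentclass{amsart}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[First order terms and the critical exponent $6/5$]{Null controllability of degenerate parabolic equations with first order terms in several dimensions: the critical exponent $6/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35K65, 93B05, 93C20}
\keywords{degenerate parabolic equations, drift, null controllability}

\begin{abstract}
We study $y_t-\dv(A\nabla y)+b\cdot\nabla y+cy=h1_\omega$ when the normal diffusion vanishes like $d^\alpha$, where $d$ is the distance to the boundary and $0\le\alpha<2$. The tangential diffusion is nondegenerate, $c$ is bounded and $b(x,t)$ is only measurable. We prove that bounded data are null controllable, in any time and any dimension, if $b\cdot\nabla d\le Md^{\alpha-1}$ near the boundary with $M<1$, and $|A^{-1/2}b|\le Cd^{-\sigma}$ with $\sigma<\frac34(2-\alpha)$. On a periodic slab the result fails for $M=1$ and, in dimension at least two, for $\sigma=\frac34(2-\alpha)$. In particular, on a slab of dimension at least two, all bounded drifts with $b\cdot\nabla d\le0$ near the boundary give null controllable equations if and only if $\alpha<6/5$. We also treat semilinear equations with subcritical dependence on the gradient.
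\end{abstract}
\maketitle

\section{Introduction and main results}

The subject of this paper is how large a first order term can be before it destroys the null controllability of a degenerate parabolic equation. Let $\Omega$ be a smooth bounded connected open subset of $\R^N$, $N\ge1$, or the slab $(0,1)\times\T^{N-1}$, with $\T=\R/2\pi\mathbb Z$. Let $d\colon\Omega\to(0,1]$ be smooth and equal to the distance to $\partial\Omega$ near $\partial\Omega$. Given $T>0$ and a nonempty open set $\omega\Subset\Omega$, we consider
\begin{equation}\label{e1}
\left\{\begin{array}{ll}
Py:=y_t-\dv(A(x)\nabla y)+b(x,t)\cdot\nabla y+c(x,t)y=h1_\omega&\mbox{in }Q,\\
y(0)=y_0&\mbox{in }\Omega,
\end{array}\right.
\end{equation}
where $Q=\Omega\times(0,T)$. All functions are real. The matrix $A$ is smooth, symmetric and positive definite in $\Omega$, and near $\partial\Omega$
\begin{equation}\label{HA}
A=d^\alpha\,\nabla d\otimes\nabla d+A_\tau,\qquad 0\le\alpha<2 .
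\end{equation}
Here $A_\tau\nabla d=0$, and $A_\tau$ is smooth and positive definite on $(\nabla d)^\perp$ up to the boundary. By the \emph{flat model} we mean the slab with $d=d(x_1)$, $A=\operatorname{diag}(d^\alpha,1,\dots,1)$ and $c=0$.

Our drifts may be too singular for an energy estimate, so we impose the boundary condition by exhaustion. Let $c\in L^\infty(Q)$, and let $b$ be bounded on each $\Omega_\eps\times(0,T)$, where $\Omega_\eps=\{d>\eps\}$. For bounded $y_0$ and $F$, let $y_\eps$ solve $Py_\eps=F$, $y_\eps(0)=y_0$ in $\Omega_\eps$, with zero Dirichlet data. By the maximum principle the $y_\eps$ are uniformly bounded, and they increase as $\eps\downarrow0$ when $y_0,F\ge0$. By linearity they always converge. The limit is a bounded weak solution, that is, a distributional solution in $L^2(0,T;H^1_{loc})\cap C([0,T];L^2_{loc})$. We call it \emph{the solution with data $(y_0,F)$}.

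Let $H^1_A$ be the closure of $C_c^\infty(\Omega)$ for the norm $\|u\|_{L^2}+\|A^{1/2}\nabla u\|_{L^2}$. For the drifts of Section~\ref{s4}, the solution just defined is the variational solution in $L^2(0,T;H^1_A)$. This corresponds to the usual Dirichlet condition if $\alpha<1$ and to the usual zero flux condition if $\alpha\ge1$; see \cite{CMV2}.

Without first order terms, the threshold for null controllability in one dimension is $\alpha=2$ \cite{ACF,CMV1}, and planar operators of type \eqref{HA} are treated in \cite{CMV2}. In one dimension, drifts that do not depend on time are studied in \cite{CFR}. Flores and de Teresa considered drifts $\beta(x)c(x,t)$ with $c$ bounded: first with $\beta=x^\gamma$, $\gamma\ge\alpha/2$ \cite{FT1}, and then, for general diffusion coefficients and semilinear equations, with $\beta=O(x)$ \cite{FT2}. Wang and Du \cite{WD} allowed any bounded drift when $\alpha<1/2$; see \cite{XWN} for systems. These are all sufficient conditions. Starting from \cite{FT2}, we ask which restrictions on the drift are really needed, in any dimension. There turn out to be two, of different nature.

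\medskip
\noindent{\bf Assumptions B.} {\em $c\in L^\infty(Q)$, $b$ is measurable, and there are $d_0,C_b>0$ such that}
\begin{align}
b\cdot\nabla d&\le Md^{\alpha-1}\quad\mbox{for }d<d_0,&&\mbox{with } M<1,\label{B1}\\
|A^{-1/2}b|&\le C_b\,d^{-\sigma}\quad\mbox{in }Q,&&\mbox{with }\sigma<\sigma_*:=\tfrac34(2-\alpha).\label{B2}
\end{align}

The size of $b$ dictated by scaling is $\sigma=1-\alpha/2$, so \eqref{B2} admits critical and supercritical drifts. Condition \eqref{B1} is one-sided. It holds whenever the transport is directed from the interior to the boundary, which is the direction that should help the control.

\begin{theorem}\label{T1}
Assume \eqref{HA} and Assumptions B. For every $y_0\in L^\infty(\Omega)$ there is $h\in L^\infty(\omega\times(0,T))$ such that the solution to \eqref{e1} satisfies $y(T)=0$, and
\[\|h\|_\infty\le C\|y_0\|_\infty .\]
The constant depends on $b$ and $c$ only through $M$, $d_0$, $\sigma$, $C_b$ and a bound for $\|c\|_\infty$.
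\end{theorem}

Neither strict inequality can be relaxed. In the flat model, take $b=(b_1,0,\dots,0)$, defined for all $t\ge0$. We say that $y_0$ is \emph{hidden} if there are no $T>0$ and $x_*\in(0,1)$ for which $Py=0$ has a bounded weak solution in $\{0<x_1<x_*\}\times(0,T)$ with $y(0)=y_0$ and $y(T)=0$ there. No boundary condition enters this definition. A hidden datum cannot be driven to zero by a bounded control, whatever $T$ and $\omega\Subset\Omega$ are.

\begin{theorem}\label{T2}
Consider the flat model with $0\le\alpha<2$.
\begin{enumerate}
\item Let $N\ge2$ and $\eta>0$. There is $b_1\in C^\infty(\Omega\times[0,\infty))$, supported near $\{x_1=0\}$, with
\[-\eta\,x_1^{(5\alpha-6)/4}\le b_1\le0,\]
for which some $y_0\in L^\infty(\Omega)$ is hidden. Here $M=0$ and $\sigma=\sigma_*$.
\item Let $N\ge1$. There is $b_1=b_1(x_1)$, supported near $\{x_1=0\}$, with $|b_1|\le x_1^{\alpha-1}$, for which $y_0=1$ is hidden. Here $M=1$ and $\sigma=1-\alpha/2<\sigma_*$.
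\end{enumerate}
\end{theorem}

If $|b|\le Cd^\gamma$, then the bound in \eqref{B2} holds with $\sigma=\alpha/2-\gamma$, and \eqref{B1} is automatic for $\gamma>\alpha-1$. The two theorems therefore settle the case of power weights.

\begin{corollary}\label{C1}
In the flat model with $N\ge2$, null controllability of bounded data by bounded controls, in a given time $T$, holds
\begin{enumerate}
\item for all drifts with $|b|=O(d^\gamma)$ if and only if $\gamma>\alpha-1$;
\item for all drifts with $|b|=O(d^\gamma)$ and $b\cdot\nabla d\le0$ near $\partial\Omega$ if and only if $\gamma>(5\alpha-6)/4$.
\end{enumerate}
For bounded drifts these conditions read $\alpha<1$ and $\alpha<6/5$. The ``if'' parts hold for every $\Omega$ and $A$ as in \eqref{HA}.
\end{corollary}

Theorem~\ref{T1} also has a semilinear consequence.

\begin{theorem}\label{T3}
Assume \eqref{HA}. Let $f(x,t,s,\xi)$ be measurable in $(x,t)$ and $C^1$ in $(s,\xi)\in\R\times\R^N$, with
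\[f(x,t,0,0)=0,\qquad|\partial_sf|\le C,\qquad|A^{-1/2}\partial_\xi f|\le Cd^{-\sigma},\qquad\sigma<1-\alpha/2 .\]
For every $y_0\in L^\infty(\Omega)$ there is $h$, with $\|h\|_\infty\le C\|y_0\|_\infty$, such that the solution $y\in L^2(0,T;H^1_A)$ of
\begin{equation}\label{semi}
y_t-\dv(A\nabla y)+f(x,t,y,\nabla y)=h1_\omega,\qquad y(0)=y_0,
\end{equation}
satisfies $y(T)=0$. If $\alpha<1$, the condition on $\partial_\xi f$ holds whenever $\partial_\xi f$ is bounded.
\end{theorem}

\begin{remark}
At the critical exponent, Theorem~\ref{T2}(1) gives failure for all times and for arbitrarily small $\eta$. This differs from the critical cases in \cite{BCG,YGSZ}, where a finite minimal time appears.

The example also lives on the unit disc. Take $A=d^\alpha e_\varrho\otimes e_\varrho+|x|^2e_\vartheta\otimes e_\vartheta$ and $b=(b_1-\frac{d^\alpha}{1-d})\nabla d$ near the circle; in the coordinates $(d,\vartheta)$ the equation is that of the flat model. The construction uses both a tangential variable and time dependence. We do not claim that $\sigma_*$ is sharp for $N=1$ or for stationary drifts.
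\end{remark}

The exponent has a simple explanation. Let $r\simeq d^{1-\alpha/2}$ be the distance to the boundary in the metric $A^{-1}$. By \eqref{B1}, a layer $\{r<\rho\}$ dissipates at the rate $\rho^{-2}$. A drift of size $r^{-\delta}$ can make a solution that leaves this layer decay in space at the rate $\int_\rho r^{-2\delta}dr\simeq\rho^{1-2\delta}$. The two rates balance at $\delta=3/2$, which is $\sigma=\sigma_*$.

For Theorem~\ref{T1} we use a Carleman estimate only outside a layer that shrinks in time, and the maximum principle inside the layer. The weights are modelled on those of Fursikov and Imanuvilov \cite{FI}, and playing dissipation against the cost of control goes back to Lebeau and Robbiano \cite{LR}. For Theorem~\ref{T2}(1) we pass a solution through waves of increasing frequency. This idea is due to Meshkov \cite{Me} and was brought to control theory in \cite{DZZ}. To keep the coefficients real, we make the equation exact on a thin set around the zeros, as Filonov and Krymskii \cite{FK} did for elliptic equations with a potential. Here the perturbation must in addition be a normal drift of one sign, and the whole structure must move in time to reach the critical exponent.

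Section~\ref{s2} contains the proof of Theorem~\ref{T1}, Section~\ref{s3} that of Theorem~\ref{T2}, and Section~\ref{s4} that of Theorem~\ref{T3}. We freely use the maximum principle and the $W^{2,1}_a$ theory, $1<a<\infty$, for uniformly parabolic equations with Lipschitz principal part and bounded lower order terms \cite[Ch.~VI, VII]{Li}.

\section{Linear problem}\label{s2}

In this section $D$, $D^2$, $\Delta_g$, $\langle\cdot,\cdot\rangle$, $|\cdot|$ and all integrals refer to the Riemannian metric $g=A^{-1}$. Put
\[r=\frac{d^{1-\alpha/2}}{1-\alpha/2}.\]
Near the boundary we use the coordinates $(r,x')$, where $x'$ is the nearest boundary point. By \eqref{HA}, $g=dr^2+g'(d,x')$, where $g'$ is a family of metrics on $\partial\Omega$, smooth up to $d=0$. Moreover $|\partial_rd|\le1$ and $|\partial_r^2d|\le C/r$. So $g$ is uniformly elliptic and Lipschitz in these coordinates, the volume of $\Omega$ is finite, and
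\begin{equation}\label{geo}
|Dr|=1\ \mbox{ near }\partial\Omega,\qquad|D^2r|\le C,\qquad|D\Delta_gr|\le C/r .
\end{equation}
With $B=b-D\log\sqrt{\det A}$, assumption \eqref{B2} gives
\[Py=y_t-\Delta_gy+\langle B,Dy\rangle+cy,\qquad|B|\le Cr^{-\delta},\qquad\delta=\max\Bigl(1,\frac{2\sigma}{2-\alpha}\Bigr)<\frac32 .\]

\subsection{A Carleman estimate outside a shrinking layer}

Since $\delta<3/2$, we can fix positive numbers $p,\kappa,\ell$ with
\[2\delta-2<p<1,\qquad\frac12<\kappa<\frac1{1+p},\qquad\frac1\ell<2\kappa-1 .\]
Take balls $\omega_1\Subset\omega_2\Subset\omega_3\Subset\omega_4\Subset\omega$. Let $\psi_0\in C^\infty(\Omega)$ be positive, equal to $r$ near $\partial\Omega$, and without critical points outside $\omega_1$. As in \cite[Lemma 1.1]{FI}, it is obtained by moving the critical points of a Morse function into $\omega_1$. For $\lambda,s\ge1$ define
\[\psi=e^{\lambda\psi_0},\qquad\theta=\frac{s}{(t(T-t))^\ell},\qquad\rho=\theta^{-\kappa},\]
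\[\ph=\theta\,(\psi-2\|\psi\|_\infty)+r^{-p},\qquad H=\theta+r^{-p-2},\]
\[G_j=\{(x,t)\in Q:\ r(x)>j\rho(t),\ x\notin\overline{\omega}_j\},\qquad j=1,2,3.\]
Constants never depend on $s$, and $o(\cdot)$ refers to $s\to\infty$ with $\lambda$ fixed, uniformly in $(x,t)$. We have $|\theta'|\le C\theta^{1+1/\ell}$ and $|\theta''|\le C\theta^{1+2/\ell}$. Hence, on $\{r>\rho\}$,
\begin{equation}\label{small}
\begin{gathered}
r^{-1}+r^{-p-1}=o(\theta),\qquad H=o(\theta^2),\qquad|B|^2=o(H),\\
\theta'=o(\rho^{-2})=o(\theta^2),\qquad\theta''=o(\theta^3).
\end{gathered}
\end{equation}

\begin{theorem}\label{TC}
There are $\lambda$, $s_0$ and $C$ such that, for $s\ge s_0$ and $v\in C_c^\infty(G_1)$,
\[\iint H\theta^2v^2e^{2\ph}\le C\iint|v_t+\Delta_gv|^2e^{2\ph}.\]
\end{theorem}

\begin{proof}
For $w=e^\ph v$ we have $e^\ph(v_t+\Delta_gv)=P^+w+P^-w$, where
\[P^+w=\Delta_gw+(|D\ph|^2-\ph_t)w,\qquad P^-w=w_t-2\langle D\ph,Dw\rangle-(\Delta_g\ph)w .\]
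Integration by parts gives the standard identity
\begin{equation}\label{id}
\begin{split}
2\iint P^+w\,P^-w={}&\iint4D^2\ph(Dw,Dw)+2w\langle Dw,D\Delta_g\ph\rangle\\
&+\iint\bigl(4D^2\ph(D\ph,D\ph)+\ph_{tt}-4\langle D\ph,D\ph_t\rangle\bigr)w^2 .
\end{split}
\end{equation}

In the rest of the proof, constants are independent of $\lambda$, and $s$ is large depending on $\lambda$. Let $\tau=\lambda\theta\psi$ and $J=\lambda\tau+p(p+1)r^{-p-2}$. Near the boundary $r=\psi_0$, and elsewhere $r^{-p-2}$ is bounded. So \eqref{geo} and \eqref{small} give, on $G_1$,
\[D\ph=\tau D\psi_0+o(\theta),\qquad D^2\ph=J\,d\psi_0\otimes d\psi_0+O(\tau).\]
As $C^{-1}\le|D\psi_0|\le C$ on $G_1$, it follows that
\[D^2\ph(Dw,Dw)\ge-C\tau|Dw|^2,\qquad D^2\ph(D\ph,D\ph)\ge C^{-1}J\tau^2-C\tau^3 .\]
By \eqref{geo} and \eqref{small} we also have
\[|D\Delta_g\ph|=o(\theta H),\qquad\ph_t=o(\theta^2),\qquad|\ph_{tt}|+|D\ph||D\ph_t|=o(\theta^3).\]

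To handle the gradient terms, let $a=\tau$ or $a=H$. In both cases $a=o(\theta^2)$ and $|Da|=o(\theta)a$. Multiplying $P^+w$ by $aw$ and integrating by parts, we get
\[\iint a|Dw|^2\le C\iint a\tau^2w^2+o(1)\iint|P^+w|^2 .\]
Inserting these bounds in \eqref{id} yields
\[\iint|P^+w+P^-w|^2\ge(1-o(1))\iint|P^+w|^2+\iint\bigl(C^{-1}J\tau^2-C\tau^3-o(H\theta^2)\bigr)w^2 .\]
Since $J\ge\lambda\tau$ and $J\ge H/C$, it suffices to fix $\lambda$ large and then take $s$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{T1}}

From now on $\lambda$ is fixed and $s$ is large. We first solve two auxiliary problems. The first is posed outside the layer, with no boundary condition.

\begin{lemma}\label{Lout}
There is a linear map $f\mapsto u$, defined when $fe^{-\ph}\in L^\infty(G_1)$, such that $u\in W^{2,1}_{a,loc}(G_2)$ for all $a<\infty$, $Pu=f$ in $G_2$, and
\[|u|+|Du|\le C\theta^{N+2}e^\ph\,\|fe^{-\ph}\|_{L^\infty(G_1)}\quad\mbox{in }G_3 .\]
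\end{lemma}

\begin{proof}
Let $X$ be the Hilbert space with $\|f\|_X^2=\iint_{G_1}H^{-1}\theta^{-2}f^2e^{-2\ph}$. By Theorem~\ref{TC}, for $v\in C_c^\infty(G_1)$,
\[\Bigl|\iint fv\Bigr|\le C\|f\|_X\,\|e^\ph(v_t+\Delta_gv)\|_{L^2}.\]
Apply the Riesz theorem in the closure of the set of functions $e^\ph(v_t+\Delta_gv)$. It gives a linear map $E$ on $X$ with
\[(\partial_t-\Delta_g)Ef=f\ \mbox{ in }G_1,\qquad\|e^{-\ph}Ef\|_{L^2(G_1)}\le C\|f\|_X .\]

Around a point $(x_0,t_0)\in G_{j+1}$, $j=1,2$, consider the cylinder
\[\operatorname{dist}_g(x,x_0)<\theta(t_0)^{-1},\qquad|t-t_0|<\theta(t_0)^{-2}.\]
By \eqref{small} it lies in $G_j$, and $\theta$ and $e^\ph$ vary on it by bounded factors. After rescaling it to unit size, $P$ has bounded lower order terms, because $|B|=o(\theta)$. We sum Caccioppoli's inequality over a covering of $G_2$ by the half-size cylinders, with bounded overlap, and obtain
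\[\iint_{G_2}\theta^{-2}|DEf|^2e^{-2\ph}\le C\iint_{G_1}\bigl(|Ef|^2+\theta^{-4}f^2\bigr)e^{-2\ph}\le C\|f\|_X^2 .\]
Since $|B|^2=o(H)$, the operator $Kf=1_{G_2}(\langle B,DEf\rangle+cEf)$ has norm $o(1)$ on $X$. Thus $u=E(I+K)^{-1}f$ solves $Pu=f$ in $G_2$, and
\[\|e^{-\ph}u\|_{L^2(G_1)}\le C\|f\|_X\le C\|fe^{-\ph}\|_\infty .\]
On a cylinder $\mathcal C$ centred at a point of $G_3$, interior regularity gives at the centre
\[|u|+\theta^{-1}|Du|\le C\theta^{(N+2)/2}\|u\|_{L^2(\mathcal C)}+C\theta^{-2}\|f\|_{L^\infty(\mathcal C)}.\]
The lemma follows.
\end{proof}

Near the boundary $\ph$ depends only on $r$ and $t$. Let $\phi(t)$ be its value at $r=5\rho(t)$. There $\partial_r\ph\ge\theta/2$ for $r>\rho$, while away from the boundary $\psi-1$ has a positive lower bound. Consequently
\begin{equation}\label{gap}
\ph\le\phi-\tfrac12\theta^{1-\kappa}\ \mbox{ if }\rho<r\le4\rho,\qquad
\ph\ge\phi+\tfrac12\theta^{1-\kappa}\ \mbox{ if }r\ge6\rho .
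\end{equation}
Also $\ph\le-\theta/2$ for $r>\rho$, and $|\phi'|\le C|\theta'|=o(\rho^{-2})$. Let $\mathcal F$ be the Banach space of functions on $Q$ with norm $\|F\|=\|Fe^{-\phi}\|_\infty$, and put
\[\Gamma=\rho^{-3}1_{\{r>6\rho\}} .\]
The second auxiliary problem moves a source out of the layer. It is the only place where \eqref{B1} is used.

\begin{lemma}\label{Lin}
There is a linear map $F\mapsto z$ on $\mathcal F$ such that $|z|\le2\|F\|e^\phi$ and $z$ is the solution with data $(0,F-\Gamma z)$.
\end{lemma}

\begin{proof}
Near the boundary, \eqref{HA} and \eqref{B1} give
\[\dv(A\nabla r^2)-b\cdot\nabla r^2=\frac4{2-\alpha}\bigl(1+d\,\dv\nabla d-d^{1-\alpha}b\cdot\nabla d\bigr)\ge1-M .\]
Take a smooth $\Upsilon\colon[0,\infty)\to[0,1]$ with $\Upsilon(\xi)=\xi/49$ on $[0,36]$ and $\Upsilon$ constant on $[49,\infty)$. Let $Z=e^\phi(2-\Upsilon(r^2/\rho^2))$. For $r\le6\rho$,
\[PZ\ge\Bigl(\frac{1-M}{49}-o(1)\Bigr)\rho^{-2}e^\phi .\]
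For $r>6\rho$ we have $|PZ|\le C\rho^{-5/2}e^\phi$ and $\Gamma Z\ge\rho^{-3}e^\phi$. Hence $(P+\Gamma)Z\ge e^\phi$ in $Q$.

Let $z_\eps$ solve $(P+\Gamma)z_\eps=F1_{\{t>\eps\}}$ in $\Omega_\eps\times(0,T)$ and vanish for $t\le\eps$ and on $\partial\Omega_\eps$. By comparison, $|z_\eps|\le\|F\|Z$. By linearity we may suppose $F\ge0$, and then $z_\eps$ increases to a limit $z$ as $\eps\downarrow0$.

The functions $F1_{\{t>\eps\}}$ and $\Gamma z_\eps$ are nonnegative, uniformly bounded and increasing. The Dirichlet Green functions of $P$ in $\Omega_\eps$ are nonnegative and increasing too. By monotone convergence, $z$ is the solution with data $(0,F-\Gamma z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
\emph{Step 1. Control of a source up to a smaller source.}
Let $F\in\mathcal F$, let $z$ be given by Lemma~\ref{Lin}, and put $f=\Gamma z$. By \eqref{gap}, $|f|\le\|F\|e^\ph$. Let $u$ be given by Lemma~\ref{Lout}.

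Let $\chi_1$ be a smooth function of $r/\rho$, equal to $0$ for $r\le3\rho$ and to $1$ for $r\ge4\rho$. Let $\chi_2(x)$ be smooth, equal to $0$ on $\omega_3$ and to $1$ outside $\omega_4$. Since $\chi_1f=f$, the function $Y=z+\chi_1\chi_2u$ satisfies
\[PY=F+\mathcal RF+h,\qquad\mathcal RF=[P,\chi_1]u,\qquad h=[P,\chi_2]u-(1-\chi_2)f .\]
The function $h$ is supported in $\omega$, and $|h|\le C\theta^{N+2}e^{-\theta/2}\|F\|\le C\|F\|$. The coefficients of $[P,\chi_1]$ are $O(\theta^2)$ and are supported in $3\rho\le r\le4\rho$. So \eqref{gap} gives
\[|\mathcal RF|\le C\theta^{N+4}e^{-\theta^{1-\kappa}/2}\,e^\phi\|F\| .\]
We now fix $s$ so large that the linear operator $\mathcal R$ has norm at most $1/2$ on $\mathcal F$.

The function $\chi_1\chi_2u$ is $O(\theta^{N+2}e^{-\theta/2})$ and vanishes for $r\le3\rho(t)$. It therefore tends to zero uniformly as $t\to0$, as $t\to T$ and as $d\to0$. By the maximum principle in $\Omega_\eps$, it is the solution with data $(0,P(\chi_1\chi_2u))$. Hence $Y$ is the solution with data $(0,F+\mathcal RF+h)$, and $Y(T)=0$.

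\emph{Step 2. Control of the initial datum.}
Let $\bar y$ be the solution with data $(y_0,0)$. Let $\chi(t)$ be smooth, equal to $1$ near $0$ and to $0$ near $T$. Then $\chi'\bar y\in\mathcal F$, with norm at most $C\|y_0\|_\infty$. Apply Step 1 to $F=-(I+\mathcal R)^{-1}(\chi'\bar y)$. Then $y=\chi\bar y+Y$ is the solution with data $(y_0,h)$, and $y(T)=0$. All the constants depend on $b$ and $c$ only as stated.
\end{proof}

\section{Lack of null controllability}\label{s3}

We work in the flat model near $x_1=0$ and write $(x,z)$ for $(x_1,x_2)$. For Theorem~\ref{T2}(1) it is enough to take $N=2$, since solutions can be averaged over the other variables.

With time reversed, the adjoint equation is $v_t=(x^\alpha v_x+b_1v)_x+v_{zz}$. It is satisfied by $v=V_x$ whenever $V_t=x^\alpha V_{xx}+b_1V_x+V_{zz}$. In the variable $r=x^{1-\alpha/2}/(1-\alpha/2)$, the last equation reads
\begin{equation}\label{eV}
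V_t-V_{rr}-V_{zz}+\mathfrak m V_r=0,\qquad b_1=x^{\alpha/2}\Bigl(\frac\mu r-\mathfrak m\Bigr),\qquad\mu=\frac\alpha{2-\alpha}.
\end{equation}
Put $n=6/(2-\alpha)$, so that $n\ge2\mu+1$ and $r^n$ is a multiple of $x^3$. The main task is to find solutions that end with size one and are never visible away from the boundary.

\begin{proposition}\label{Pblock}
Let $\eta>0$. For all small $R>0$, all $T>0$ and all large $k_0$, there are functions $V$ and $\mathfrak m$ on $\mathcal D=(0,R)\times\T\times(-T,0]$, with $V\in W^{2,1}_a(\mathcal D)$ for all $a<\infty$, such that:
\begin{enumerate}
\item the differential equation in \eqref{eV} holds, and $\mu/r\le\mathfrak m\le2\eta r^{-3/2}$;
\item $V=V_0(t)r^n$, with $V_0$ smooth on $[-T,0]$, both for all small $r$ and for $t=0$, $r\le n/k_0$; moreover $V(n/k_0,z,0)\ge1$;
\item $|V|\le e^{-k_0}$ for $r\ge R/2$.
\end{enumerate}
\end{proposition}

\subsection{Proof of Proposition~\ref{Pblock}}

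In this subsection $C$ and the constants in $O(\cdot)$ are absolute, and the symbols of Section~\ref{s2} are released. We use a small $\eps>0$, subject to $\eps^2(n+1)\le1/2$ and to finitely many absolute smallness conditions. Put
\[\nu=\frac4{\eta^2\eps^6R}.\]
We take $R$ so small that
\begin{equation}\label{R}
\eta R^{-1/2}\ge\eps^{-2},\qquad\eps\eta R^{-3/2}\ge\max(1,\sqrt\nu,\nu R),
\end{equation}
and then $k_0\ge\max(\eta R^{-3/2},\eta^{-2}\eps^{-6})$ large.

\medskip
\noindent\emph{Step 1. The amplitude.}
On the rectangle $I=[0,R]\times[-T,0]$ define
\[k=k_0e^{-\nu t},\qquad S=\eps^2kr,\qquad\Pi=\eta^2\eps^6k\ge1 .\]
Let $G(S,\Pi)$ be the continuous function given by
\[G=\begin{cases}1,&S\le1,\\ (2-S)^{-1},&1\le S\le2-\Pi^{-1/2},\\ 2\sqrt\Pi+\Pi\,(\min(S,3)-2),&S\ge2-\Pi^{-1/2}.\end{cases}\]
Then $G_S=\min(G^2,\Pi)$ for $1<S<3$, $G_S=0$ elsewhere, and $0\le\Pi G_\Pi\le G$. Set
\[q=kG,\qquad m=\min(q,\eta r^{-3/2}),\qquad\Lambda=\eps m,\qquad p=q-\tfrac32k,\]
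\[\Phi(r,t)=\int_0^tk(t')^2dt'+\int_0^rp(r',t)\,dr',\qquad L=\partial_t-\partial_r^2-\partial_z^2+m\partial_r .\]
Our solution will have amplitude $e^{-\Phi}$ and frequency of order $q$. Except very near $r=0$, its drift will be $\mathfrak m=m+O(\Lambda)$.

Since $\eta r^{-3/2}=k\sqrt\Pi\,S^{-3/2}$, we have $q=m=k$ for $S\le1$. From \eqref{R},
\begin{equation}\label{par}
1\le\Lambda\le\eps q,\qquad\nu\le\Lambda^2,\qquad\nu r\le\Lambda,\qquad mr\ge\eps^{-2}\min(S,1).
\end{equation}
The formula for $G_S$ gives $0\le q_r\le27\Lambda^2$. Where $m=\eta r^{-3/2}$, we have $|m_r|=\frac32m/r\le\frac32\Lambda^2$. Also
\[|q_t|=\nu\,(q+k\Pi G_\Pi+rq_r)\le\nu\,(2q+rq_r).\]
As $q$ is nondecreasing in $r$, we deduce that, almost everywhere,
\begin{equation}\label{der}
\begin{gathered}
|q_r|+|m_r|\le C\Lambda^2,\qquad|q_t|+|m_t|+|k'|\le C\Lambda^2q,\\
|\Phi_t-k^2|\le C\nu rq\le C\Lambda q .
\end{gathered}
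\end{equation}

Next, $\int_0^tk^2\ge-k^2/(2\nu)=-R\Pi k/8$, and $q\ge\Pi k$ for $r\ge3/(\eps^2k)$. For large $k_0$ and $r\ge R/2$ we thus have $\int_0^rp\ge R\Pi k/4$. Therefore
\begin{equation}\label{far}
\Phi\ge\tfrac18R\eta^2\eps^6k_0^2\qquad\mbox{for }r\ge R/2,\ -T\le t\le0 .
\end{equation}

Finally let $\Xi=(k^2+p^2+mp)^{1/2}$. We have $q/C\le\Xi\le Cq$. This is clear if $p\ge0$. If $p<0$, it follows from $|p|\le k/2$ and $m\le q\le3k/2$. By \eqref{der}, for any function $u$,
\begin{equation}\label{conj}
e^\Phi L(e^{-\Phi}u)=u_t-u_{rr}-u_{zz}+(2p+m)u_r-\Xi^2u+O(\Lambda q)\,u .
\end{equation}

\medskip
\noindent\emph{Step 2. An approximate solution.}
For $X=(r_0,t_0)\in I$ and $a>0$ let
\[I(X,a)=\Bigl\{(r,t)\in I:\ |r-r_0|\le\frac a{\Lambda(X)},\ |t-t_0|\le\frac a{\Lambda(X)q(X)}\Bigr\}.\]
By \eqref{der} and a continuity argument, $q$, $m$, $k$, $p$ and $\Xi$ vary by $O(\Lambda(X))$ on $I(X,10)$. In particular $q$ and $\Lambda$ vary there by factors $1+O(\eps)$.

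Choose a maximal family of points $X_j\in\{S\ge3/4\}$, $j\ge1$, for which the sets $I(X_j,1/3)$ are disjoint. The family is finite, and the sets $I(X_j,1)$ cover $\{S\ge3/4\}$. Each $I(X_j,2)$ meets fewer than $J$ of the other sets $I(X_i,2)$, where $J$ is an absolute integer. By \eqref{par}, $r$ and $k$ vary by factors $1+O(\eps)$ on $I(X_j,2)$, so $S>1/2$ there.

Fix $J$ distinct angles in $[\pi/6,\pi/3]$. Assign one of them, $\vartheta_j$, to each $j$ in turn, so that $\vartheta_i\ne\vartheta_j$ whenever $i\neq j$ and $I(X_i,2)$ meets $I(X_j,2)$. Let $a_j=\Xi(X_j)\cos\vartheta_j$, let $l_j$ be the integer part of $\Xi(X_j)\sin\vartheta_j$, and put
\[\phi_j=a_jr+l_jz-(2p+m)(X_j)\,a_jt .\]
Let $\chi_j(r,t)\in[0,1]$ be a smooth function, equal to $1$ on $I(X_j,1)$ and supported in $I(X_j,2)$, with
\begin{equation}\label{chi}
|\partial_r\chi_j|\le C\Lambda,\qquad|\partial_r^2\chi_j|+|\partial_t\chi_j|\le C\Lambda q .
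\end{equation}

We add one wave for the innermost region:
\[\phi_0=\tfrac{\sqrt3}2(kr-n)-\tfrac\pi6 .\]
Its cutoff $\chi_0$ is a fixed smooth function of $S$, equal to $1$ for $S\le3/4$ and to $0$ for $S\ge1$. It satisfies \eqref{chi}. Define
\[U=e^{-\Phi}\sum_{j\ge0}\chi_j\cos\phi_j,\qquad W=\frac{e^\Phi U_r}q .\]

For $j\ge1$, on the support of $\chi_j$,
\[a_j^2+l_j^2-\Xi^2=O(\Lambda q),\qquad\partial_t\phi_j+(2p+m)a_j=O(\Lambda q).\]
For $S\le1$ we have $2p+m=0$, $\Xi^2=\frac34k^2$ and $|\partial_t\phi_0|\le\nu rk\le\Lambda q$. Hence \eqref{conj} gives
\begin{equation}\label{U}
|U|\le Ce^{-\Phi},\qquad|LU|\le C\Lambda qe^{-\Phi}.
\end{equation}
For $S\le1/2$ only the wave $j=0$ is present, and
\begin{equation}\label{core}
U=e^{-\int_0^tk^2}e^{kr/2}\cos\phi_0,\qquad W=\cos(\phi_0+\tfrac\pi3).
\end{equation}
In particular $W>1/10$ for $n\le kr\le n+1$.

\medskip
\noindent\emph{Step 3. The set where $W$ is small is thin.}
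For $X=(r_0,z_0,t_0)\in\overline{\mathcal D}$ write $q_0=q(r_0,t_0)$ and
\[\mathcal Q(X)=\mathcal D\cap\{|r-r_0|<q_0^{-1},\ |z-z_0|<q_0^{-1},\ t_0-q_0^{-2}<t\le t_0\}.\]
We claim that for each $\beta>0$ there is $\varsigma\in(0,1/10)$, depending only on $\beta$, such that
\begin{equation}\label{thin}
\bigl|\mathcal Q(X)\cap\{|W|<\varsigma\}\bigr|\le\beta q_0^{-4}\qquad\mbox{for all }X .
\end{equation}

Fix $(r,t)$ and regard $W$ as a function of $z'=q_0(z-z_0)\in[-1,1]$. It is a linear combination of at most $2J+1$ exponentials $e^{i\lambda z'}$, with $\lambda=0$ or $\lambda=\pm l_j/q_0$. For the waves present at $(r,t)$,
\[l_j/q_0=\Xi(r_0,t_0)\,q_0^{-1}\sin\vartheta_j+O(\eps),\]
and their angles are distinct. So, for small $\eps$, the frequencies $\lambda$ are bounded by $C$ and at distance at least $1/C$ from one another.

The combinations of this kind whose largest coefficient has modulus one form a compact subset of $C[-1,1]$, made of nonzero analytic functions. Hence the measure of the set where such a function has modulus less than $\varsigma'$ tends to zero with $\varsigma'$, uniformly in the function.

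It remains to bound one coefficient of $W$ from below. If $S\ge3/4$, then $\chi_j=1$ for some $j\ge1$, and the corresponding coefficient has modulus at least $a_j/(2q)\ge1/C$. If $S<3/4$, the constant term is $\cos(\phi_0+\pi/3)$ and $k=q$. For any $\beta'>0$, this term has modulus at least $\beta'$ outside a set of values of $r$ of length $C\beta'/q_0$. Choose $\beta'$ small in terms of $\beta$, and then $\varsigma$. Fubini's theorem gives \eqref{thin}.

\medskip
\noindent\emph{Step 4. Removing the error from the thin set.}
Let $\zeta$ be the characteristic function of $\{|W|\ge\varsigma\}$. For $K\ge1$, let $w\in W^{2,1}_a(\mathcal D)$ solve
\begin{equation}\label{ew}
Lw+Kq^2\zeta w=-LU\ \mbox{ in }\mathcal D,\qquad w=0\ \mbox{ on the parabolic boundary}.
\end{equation}
We claim that, for suitable absolute values of $K$ and $\beta$,
\begin{equation}\label{w}
q|w|+|w_r|\le C\Lambda e^{-\Phi}.
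\end{equation}

Put $\Theta=\Lambda q^{-1}e^{-\Phi}$. Since $|\Phi_r|\le q$ and $|\Phi_t|\le Cq^2$, this weight varies on each $\mathcal Q(X)$ by at most an absolute factor $C_0$. Let $\mathcal M$ be the maximum of $|w|/\Theta$ on $\overline{\mathcal D}$. We may assume that it is positive; let $X$ be a point where it is attained.

Move $X$ to the origin and dilate space by $q_0$ and time by $q_0^2$. For the right choice of sign, $u=\pm w/\Theta(X)$ satisfies $u(0)=\mathcal M$ and $|u|\le C_0\mathcal M$ in the rescaled $\mathcal Q(X)$. By \eqref{U} and \eqref{ew},
\[(\tilde L+K\tilde q^2)u=O(1)+K\tilde q^2(1-\zeta)u .\]
Here $\frac12\le\tilde q^2\le2$ and $\tilde L=\partial_t-\partial_r^2-\partial_z^2+\tilde m\partial_r$ with $|\tilde m|\le2$. The function
\[\Psi=C_0\mathcal M\,(r^2+z^2-t+20/K)\]
satisfies $(\tilde L+K\tilde q^2)\Psi\ge0$, and $\Psi\ge u$ on the parabolic boundary.

The Aleksandrov--Krylov maximum principle \cite[Theorem 7.1]{Li}, in two space variables, bounds $\sup(u-\Psi)$ by $C$ times the $L^3$ norm of the positive part of $(\tilde L+K\tilde q^2)(u-\Psi)$. The constant does not depend on the nonnegative coefficient $K\tilde q^2$. With \eqref{thin} we get
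\[\mathcal M\le\frac{20C_0}K\,\mathcal M+C+CKC_0\,\beta^{1/3}\mathcal M .\]
Take $K=80C_0$, and then $\beta$ with $CKC_0\beta^{1/3}\le1/4$. This gives $\mathcal M\le C$. The bound for $w_r$ follows from the local $W^{2,1}_a$ estimates, $a>4$, for the rescaled equation, which hold up to the parabolic boundary of $\mathcal D$. This proves \eqref{w}. Note that $K$, $\beta$ and $\varsigma$ do not depend on $\eps$.

\medskip
\noindent\emph{Step 5. The exact solution.}
Let $\xi$ be a fixed smooth function of $kr-n$, equal to $0$ for $kr-n\le1/2$ and to $1$ for $kr-n\ge1$. For $kr\ge n$ define $V=U+\xi w$. Then
\[LV=(1-\xi)LU-\xi Kq^2\zeta w+[L,\xi]w .\]
The first and third terms are supported in $n\le kr\le n+1$, where $\zeta=1$. By \eqref{U} and \eqref{w},
\[|LV|\le C\Lambda qe^{-\Phi}\zeta,\qquad|V_r-U_r|\le C\eps qe^{-\Phi}.\]
For small $\eps$, we get $|V_r|\ge\frac\varsigma2qe^{-\Phi}$ wherever $\zeta=1$. Hence
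\[|LV|\le C\eps m|V_r|\le\tfrac m2|V_r| .\]
Set $\mathfrak m=m-LV/V_r$ where $\zeta=1$, and $\mathfrak m=m$ where $\zeta=0$. Then \eqref{eV} holds and $m/2\le\mathfrak m\le3m/2$. By \eqref{par}, $mr\ge n\ge2\mu$ in this region, so (1) holds there.

For $kr\le n$ define
\[V=\tfrac{\sqrt3}2\,e^{n/2}\,e^{-\int_0^tk^2}\Bigl(\frac{kr}n\Bigr)^n,\qquad\mathfrak m=\frac{n-1}r+\frac{k^2r}n+\nu r .\]
By \eqref{core}, $V$ and $V_r$ are continuous across $kr=n$. Direct differentiation gives \eqref{eV}. By \eqref{R} and \eqref{par},
\[\mu/r\le\mathfrak m\le2n/r+\nu r\le2\eta r^{-3/2}.\]
This proves (1) and (2). Finally, for large $k_0$ and $r\ge R/2$ we have $|V|\le Ce^{-\Phi}$, and (3) follows from \eqref{far}. \qed

\subsection{Proof of Theorem~\ref{T2}}

\begin{proof}[Proof of (1)]
We define $b_1$ and $y_0$ successively on layers $s_{j+1}<x<s_j$, with $s_j\downarrow0$, and set both equal to zero for $x\ge s_1$. Take $s_1$ small, and suppose that $s_j$ has been chosen.

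Apply Proposition~\ref{Pblock} with $\eta/2$ in place of $\eta$, $R=r(s_j)$ and time length $j+1$. For $0\le t\le j$ put
\[v(x,z,t)=\partial_x\bigl[V(r(x),z,-t)\bigr],\qquad\tilde b(x,z,t)=x^{\alpha/2}\Bigl(\frac\mu r-\mathfrak m(r,z,-t)\Bigr).\]
Since $r\ge x^{1-\alpha/2}$,
\begin{equation}\label{bb}
-\eta x^{(5\alpha-6)/4}\le\tilde b\le0 .
\end{equation}
Locally in $x$, the function $v$ is bounded, belongs to $L^2(0,j;H^1)$ and solves
\[-v_t=(x^\alpha v_x+\tilde bv)_x+v_{zz}.\]

Let $\chi(x)\in[0,1]$ be a smooth cutoff that rises from $0$ to $1$ on $[x_0,2x_0]$, with $|\chi^{(i)}|\le Cx_0^{-i}$ for $i=1,2$, and returns to $0$ on $\{2R/3\le r\le3R/4\}$. Put
\[\mathcal E=(x^\alpha\chi'v)_x+\chi'\,(x^\alpha v_x+\tilde bv).\]
For $r\ge R/2$, $\mathfrak m$ is bounded independently of $k_0$. By Proposition~\ref{Pblock}(3) and the interior $W^{2,1}_2$ estimate, the outer part of $\mathcal E$ tends to zero in $L^1$ as $k_0\to\infty$. With $k_0$ fixed, $v$ is a multiple of $V_0(-t)x^2$ for small $x$, and $|\tilde b|\le\eta x^{-3/2}$. So the inner part of $\mathcal E$ has $L^1$ norm $O(x_0^{1/2})$. We choose $k_0$ large, and then $x_0$ small, so that
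\[\int_0^j\!\!\iint|\mathcal E|\le1/j .\]

Let $s_{j+1}=x_0/2$. On the layer $s_{j+1}<x<s_j$, let $y_0$ be the characteristic function of $\{r<n/k_0\}$. By Proposition~\ref{Pblock}(2), if $x_0$ is small enough,
\[\iint y_0\,\chi\,v(\cdot,0)\,dx\,dz\ge1 .\]

We next smooth the drift. Consider any drift satisfying \eqref{bb} and any bounded weak solution $y$ in this layer, on a time interval $(0,T)$ with $T\le j$. Caccioppoli's inequality gives $\|\chi y_x\|_{L^2}\le C_j\|y\|_\infty$, with $C_j$ independent of the drift. By truncating and mollifying $x^{-(5\alpha-6)/4}\tilde b$, we find
\[b_1\in C_c^\infty\bigl((s_{j+1},s_j)\times\T\times(0,j)\bigr)\]
that satisfies \eqref{bb} and
\[C_j\,\|(\tilde b-b_1)v\|_{L^2(\operatorname{supp}\chi\times\T\times(0,j))}\le1/j .\]
We extend it by zero to $t\ge j$. This completes the inductive step.

Suppose now that $y$ is a bounded weak solution in $\{0<x<x_*\}\times(0,T)$, with $y(0)=y_0$ and $y(T)=0$. Take $j\ge T$ with $s_j<x_*$. Test the equation of $y$ with $\chi v$ and that of $v$ with $\chi y$. This gives
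\[-\iint y_0\,\chi\,v(\cdot,0)=\int_0^T\!\!\iint\bigl(y\,\mathcal E+(\tilde b-b_1)\,\chi v\,y_x\bigr).\]
Thus $1\le2\|y\|_\infty/j$ for all large $j$, which is absurd.
\end{proof}

\begin{proof}[Proof of (2)]
Starting from a small $s_1$, we choose $s_{j+1}<p_j<s_j$ and define $b_1$ and $\psi_j$ by $\psi_j(p_j)=1$ and
\[\begin{array}{lll}
b_1=x^{\alpha-1},&\psi_j'=-j^{-1}x^{1-\alpha}\log(x/p_j)&\mbox{on }(p_j,s_j),\\ \noalign{\smallskip}
b_1=-x^{\alpha-1},&\psi_j'=(2j)^{-1}x^{-1-\alpha}(p_j^2-x^2)&\mbox{on }(s_{j+1},p_j).
\end{array}\]
The integral of $|\psi_j'|$ over the first interval tends to infinity as $p_j\to0$. Its integral over the second tends to infinity as $s_{j+1}\to0$. So we can choose $p_j$, and then $s_{j+1}$, such that $\psi_j(s_j)=\psi_j(s_{j+1})=0$. This forces $p_j\to0$. We set $b_1=0$ for $x>s_1$.

We have $\psi_j\in W^{2,\infty}$, $0\le\psi_j\le1$ and $(x^\alpha\psi_j')'-b_1\psi_j'=-1/j$. Let $y$ be a weak solution near $x=0$ with $y(0)=1$ and $|y|\le C_1$. For large $j$, comparison in $s_{j+1}<x<s_j$ gives
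\[y\ge(1+C_1)(\psi_j-t/j)-C_1 .\]
Hence $y(T)>0$ near $x=p_j$ once $j>(1+C_1)T$.
\end{proof}

\section{Null controllability of the semilinear equation}\label{s4}

\begin{proof}[Proof of Theorem~\ref{T3}]
Increasing $\sigma$ slightly if necessary, we assume $\sigma\ne1/2$. Then Hardy's inequality
\[\int_0^\infty x^{-2\sigma}u^2\,dx\le C\int_0^\infty x^{2-2\sigma}u_x^2\,dx\]
holds for $u\in C_c^\infty(0,\infty)$. We apply it along the normals, after cutting off in a thin collar. As $2-2\sigma>\alpha$, for every $\eps>0$ we get
\[\int_\Omega d^{-2\sigma}u^2\,dx\le\eps\int_\Omega A\nabla u\cdot\nabla u\,dx+C_\eps\int_\Omega u^2\,dx,\qquad u\in H^1_A .\]
So the usual energy estimate holds for \eqref{e1} when $|A^{-1/2}b|\le Cd^{-\sigma}$. It holds uniformly for the approximations $y_\eps$ of Section 1, so their limit is the unique variational solution. Applied to a difference of solutions, it also gives uniqueness for \eqref{semi}.

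Let $Z$ be the Fr\'echet space $L^2(0,T;H^1_{loc}(\Omega))$. For $u\in Z$ put
\[c_u=\int_0^1\partial_sf(x,t,\tau u,\tau\nabla u)\,d\tau,\qquad b_u=\int_0^1\partial_\xi f(x,t,\tau u,\tau\nabla u)\,d\tau .\]
Near the boundary $|b_u\cdot\nabla d|\le Cd^{\alpha/2-\sigma}=o(d^{\alpha-1})$. Thus Assumptions B hold uniformly in $u$. Let $C_1$ be the corresponding constant in Theorem~\ref{T1}. Let $\mathcal S(u)$ be the set of solutions to \eqref{e1}, with coefficients $b_u$ and $c_u$, for which $\|h\|_\infty\le C_1\|y_0\|_\infty$ and $y(T)=0$. This set is nonempty and convex. It is bounded in $L^2(0,T;H^1_A)\cap H^1(0,T;(H^1_A)')$, uniformly in $u$.

Let $\bar y$ solve \eqref{e1} with $b=0$ and $c=h=0$. For $y\in\mathcal S(u)$, the difference $y-\bar y$ vanishes at $t=0$, and its image under $\partial_t-\dv(A\nabla\cdot)$ is bounded in $L^2(0,T;L^2_{loc})$. It is therefore bounded in $W^{2,1}_2(\Omega_\eps\times(0,T))$ for each $\eps$. Hence all the sets $\mathcal S(u)$ lie in one compact convex subset of $Z$.

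The graph of $\mathcal S$ is closed. Indeed, let $u_i\to u$ and $y_i\to y$ in $Z$, with $y_i\in\mathcal S(u_i)$. Along a subsequence, $b_{u_i}\to b_u$ and $c_{u_i}\to c_u$ almost everywhere, with locally uniform bounds. The controls converge weakly-$*$, and $y_i$ converges weakly in the space above. Passing to the limit gives $y\in\mathcal S(u)$.

By the Kakutani--Fan--Glicksberg theorem \cite{Gl}, a multivalued self-map of a compact convex subset of a Fr\'echet space, with closed graph and nonempty convex values, has a fixed point. So there is $y\in\mathcal S(y)$. Since $c_yy+b_y\cdot\nabla y=f(x,t,y,\nabla y)$, it solves \eqref{semi}, and $y(T)=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACF} F. Alabau-Boussouira, P. Cannarsa, G. Fragnelli, \emph{Carleman estimates for degenerate parabolic operators with applications to null controllability}, J. Evol. Equ. 6 (2006), 161--204.

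\bibitem{BCG} K. Beauchard, P. Cannarsa, R. Guglielmi, \emph{Null controllability of Grushin-type operators in dimension two}, J. Eur. Math. Soc. 16 (2014), 67--101.

\bibitem{CFR} P. Cannarsa, G. Fragnelli, D. Rocchetti, \emph{Null controllability of degenerate parabolic operators with drift}, Netw. Heterog. Media 2 (2007), 695--715.

\bibitem{CMV1} P. Cannarsa, P. Martinez, J. Vancostenoble, \emph{Carleman estimates for a class of degenerate parabolic operators}, SIAM J. Control Optim. 47 (2008), 1--19.

\bibitem{CMV2} P. Cannarsa, P. Martinez, J. Vancostenoble, \emph{Global Carleman estimates for degenerate parabolic operators with applications}, Mem. Amer. Math. Soc. 239 (2016), no. 1133.

\bibitem{DZZ} T. Duyckaerts, X. Zhang, E. Zuazua, \emph{On the optimality of the observability inequalities for parabolic and hyperbolic systems with potentials}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 25 (2008), 1--41.

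\bibitem{FK} N. D. Filonov, S. T. Krymskii, \emph{On the Landis conjecture in a cylinder}, arXiv:2311.14491.

\bibitem{FT1} C. Flores, L. de Teresa, \emph{Carleman estimates for degenerate parabolic equations with first order terms and applications}, C. R. Math. Acad. Sci. Paris 348 (2010), 391--396.

\bibitem{FT2} J. C. Flores, L. de Teresa, \emph{Null controllability of one dimensional degenerate parabolic equations with first order terms}, arXiv preprint, 2019.

\bibitem{FI} A. V. Fursikov, O. Yu. Imanuvilov, \emph{Controllability of evolution equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{Gl} I. L. Glicksberg, \emph{A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points}, Proc. Amer. Math. Soc. 3 (1952), 170--174.

\bibitem{LR} G. Lebeau, L. Robbiano, \emph{Contr\^ole exact de l'\'equation de la chaleur}, Comm. Partial Differential Equations 20 (1995), 335--356.

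\bibitem{Li} G. M. Lieberman, \emph{Second order parabolic differential equations}, World Scientific, 1996.

\bibitem{Me} V. Z. Meshkov, \emph{On the possible rate of decay at infinity of solutions of second order partial differential equations}, Math. USSR-Sb. 72 (1992), 343--361.

\bibitem{WD} C. Wang, R. Du, \emph{Carleman estimates and null controllability for a class of degenerate parabolic equations with convection terms}, SIAM J. Control Optim. 52 (2014), 1457--1480.

\bibitem{XWN} J. Xu, C. Wang, Y. Nie, \emph{Carleman estimate and null controllability of a cascade degenerate parabolic system with general convection terms}, Electron. J. Differential Equations 2018, no. 195, 1--20.

\bibitem{YGSZ} D.-H. Yang, M. Gu, G. Shokor, Y. Zhou, \emph{Null controllability and lack of controllability for a two-dimensional completely degenerate parabolic equation}, arXiv:2612.09809.

\end{thebibliography}

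\end{document}
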